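# A STABILITY THRESHOLD FOR DIFFUSION RLS WITH LONG FILTERS AND GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the stability of diffusion recursive least-squares (RLS) without replacing its random matrices by their averages. The data are i.i.d. Gaussian, the forgetting factor is $\lambda=e^{-\gamma/M}$, and the filter length $M$ is large. We treat every network of $N\ge2$ nodes that has a primitive combination matrix and in which no two nodes use the same set of data streams. The algorithm is stable for small $\gamma$. For large $\gamma$ it diverges exponentially with probability one, although every node is stable without the spatial update. For large networks with bounded data neighborhoods and comparable weights, we locate the transition asymptotically and obtain the rate of growth or decay and the steady-state error. When only estimates are exchanged, with doubly stochastic weights, the threshold is $\gamma\sim2N$.

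## 1. INTRODUCTION

In the diffusion RLS algorithm of Cattivelli, Lopes and Sayed [1, 2], each node performs a least-squares update and then averages its estimate with those of its neighbors. No matrices are transmitted. The analysis in [1, 2] replaces the random matrix of each node by a deterministic one, and under that assumption the network is stable for every forgetting factor $0<\lambda<1$. Later analyses of distributed RLS use similar approximations [3, 4]. The conclusion is plausible: a single RLS filter has no step-size to restrict, and diffusion is known to preserve the stability of LMS filters [5].

Stability has been proved without such approximations for variants that exchange matrices [6, 7]. For the original algorithm with $\lambda=1$, Liu and Li [8] constructed deterministic regressor sequences that make the error unbounded. Dobriban and Sheng [9] analyzed the averaging of batch least-squares estimates in high dimension. These works do not decide whether diffusion RLS is stable for independent data with identical statistics at all nodes, which is the setting of [1].

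We show that it need not be. Let the data be i.i.d. Gaussian, fix the network and $\gamma=M\log(1/\lambda)$, and let $M$ be large.

- **Divergence.** Every network satisfying Assumption 2 below is stable for small $\gamma$ and diverges almost surely for large $\gamma$ (Theorem 1). Two nodes and white regressors suffice.
- **Threshold.** In large networks whose weights satisfy the uniform bounds (3), the transition occurs asymptotically where an explicit load $\mu$, defined in (4), equals one (Theorem 2).
- **Performance.** In the same limit, the noise-free squared error has exponent $2a(\mu-1)/M$ per iteration, where $a$ is the mean number of data streams per node. For $\mu<1$, the steady-state error is $\mu/(1-\mu)$ times the noise variance at all but a small fraction of the times.

The cause of divergence is geometric. When $\gamma$ is large, an RLS update barely changes the fit to roughly the last $M$ samples, so it lies close to a subspace of small dimension. The subspaces of different nodes are almost orthogonal. Each node therefore treats the corrections of the others as noise, and amplifies them.

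We use the network centroid as in [10], an energy argument in the tradition of [11], and standard leave-one-out calculations for random matrices [12, 13].

## 2. THE ESTIMATION PROBLEM

### 2.1. The diffusion RLS algorithm

At time $i\ge0$, node $k$ observes a real row vector $u_{k,i}$ of length $M$ and the scalar $d_k(i)=u_{k,i}w^o+v_k(i)$. Let $A$ and $C$ be nonnegative $N\times N$ matrices, where $\mathbb 1^TA=\mathbb 1^T$ and $C$ is doubly stochastic. Starting from $w_{k,-1}=0$ and $P_{k,-1}^{-1}=\Pi>0$, the algorithm of [1] is

$$
\begin{aligned}
P_{k,i}^{-1}&=\lambda P_{k,i-1}^{-1}+\sum_l C_{l,k}u_{l,i}^Tu_{l,i}\\
\psi_{k,i}&=w_{k,i-1}+P_{k,i}\sum_l C_{l,k}u_{l,i}^T\,[d_l(i)-u_{l,i}w_{k,i-1}]\\
w_{k,i}&=\sum_l A_{l,k}\psi_{l,i}.
\end{aligned}\tag{1}
$$

The common noise variance has been absorbed into $\Pi$.

### 2.2. Data and network model

**Assumption 1** *The regressors are i.i.d. $\mathcal N(0,R_u)$ over nodes and time, with $R_u>0$. The noise samples are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the regressors. If $\sigma=0$, then $w^o\neq0$.*

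**Assumption 2** *There are $N\ge2$ nodes, $A$ is primitive, and the sets $S_k=\{l:C_{l,k}>0\}$ are pairwise distinct.*

The sets are distinct when $C=I$. They are also distinct when each node uses its whole closed neighborhood and no two such neighborhoods coincide. Some condition of this kind is needed, since all nodes run the same RLS filter when all columns of $C$ agree.

We measure the error by

$$J_{k,i}=\|w_{k,i}-w^o\|_{R_u}^2,\qquad J_i=\frac1N\sum_kJ_{k,i}.\tag{2}$$

Let $p>0$ satisfy $Ap=p$ and $\mathbb 1^Tp=1$, and put $n_k=|S_k|$. Let $\Delta\ge1$ be any number such that

$$C_{l,k}\ge1/\Delta\quad(l\in S_k),\qquad p_k\le\Delta/N\tag{3}$$

for all $k$. Then $n_k\le\Delta$, and each $l$ belongs to at most $\Delta$ of the sets $S_k$. Finally, define

$$\lambda=e^{-\gamma/M},\qquad a=\sum_kp_kn_k,\qquad \boxed{\mu=\frac{\gamma\|p\|^2}{2a}}\tag{4}$$

## 3. THE ERROR RECURSION

### 3.1. Centroid and disagreement

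Put $x_{l,i}=R_u^{-1/2}u_{l,i}^T$, $e_{k,i}=R_u^{1/2}(w_{k,i}-w^o)$ and $\Phi_{k,i}=R_u^{-1/2}P_{k,i}^{-1}R_u^{-1/2}/M$. The $x_{l,i}$ are standard Gaussian, $J_{k,i}=\|e_{k,i}\|^2$, and (1) becomes

$$
\begin{aligned}
\Phi_{k,i}&=\lambda\Phi_{k,i-1}+\frac1M\sum_lC_{l,k}x_{l,i}x_{l,i}^T\\
\delta_{k,i}&=\frac1M\Phi_{k,i}^{-1}\sum_lC_{l,k}x_{l,i}\,[v_l(i)-x_{l,i}^Te_{k,i-1}]\\
e_{k,i}&=\sum_lA_{l,k}(e_{l,i-1}+\delta_{l,i}).
\end{aligned}
$$

Let $\bar e_i=\sum_kp_ke_{k,i}$. Since $A$ is primitive, $A^T-\mathbb 1p^T$ contracts some inner-product norm on $\mathbb R^N$ by a factor $\theta\in(0,1)$. Let $b_i$ be the norm of $\mathrm{col}\{e_{k,i}-\bar e_i\}$ in the tensor product of this norm with the Euclidean one. Then

$$\bar e_i=\bar e_{i-1}+\sum_kp_k\delta_{k,i},\qquad b_i\le\theta b_{i-1}+O\big(\max_k\|\delta_{k,i}\|\big).\tag{5}$$

We track the two energies

$$r_i=\|\bar e_i\|^2+\sigma^2,\qquad s_i=r_i+b_i^2.$$

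The second is within constant factors of $J_i+\sigma^2$.

### 3.2. Typical times

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ with the network and $\gamma$ fixed. They are uniform in time and in $R_u,\Pi,w^o,\sigma$. The letter $K$ denotes constants that depend only on $\Delta$. We write $\tau=\mathrm{Tr}/M$, and $\mathcal F_i$ for the data up to time $i$.

A random set of times is *rare* if, for every $D$ and all sufficiently large $M$, its upper density is almost surely at most $M^{-D}$. A property holds *typically* if it holds outside a rare set. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\epsilon>0$ we typically have $|X|\le M^\epsilon Y$.

Two kinds of events occur rarely:

- Stationary events whose probability is smaller than every power of $1/M$. This follows from the ergodic theorem.
- Events in $\mathcal F_{i+n}$ whose conditional probability given $\mathcal F_i$ is that small. This follows from the martingale strong law on each residue class modulo $n$.

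A union of polynomially many such sets is rare. In particular, a typical property typically holds throughout a window of $M$ steps.

Extend the regressors to negative times. Then $\Phi_{k,i}$ differs from its stationary version by $\lambda^{i+1}$ times a fixed matrix. This difference tends to zero, so bounds on its inverse and resolvents may be proved for the stationary version.

A sequence $\xi_i\ge0$ is *tame* if $\limsup_n n^{-1}\sum_{i<n}\xi_i^2\le M^{O(1)}$ almost surely. Such a sequence satisfies $\xi_i/i\to0$. By Cauchy–Schwarz, rare times contribute less than every power of $1/M$ to its time average. Now suppose that the upward increments of a sequence $V_j$ are tame. Summing the increments gives two rules, for a constant $c$:

- **(R1)** If typically $V_{j+1}-V_j\le c$, then $\limsup V_j/j\le c+o(1)$ almost surely.
- **(R2)** If $V_j\ge0$, $c>0$, and typically $V_{j+1}\le\max\{V_j-c,0\}$, then typically $V_j=0$.

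For (R2), note that each typical step that ends with $V_{j+1}>0$ lowers $V$ by at least $c$. Both rules also apply when $j$ counts blocks of at most $M$ iterations, since this changes the bounds only by powers of $M$.

We use the following Gaussian facts [14]. If $x,x'$ are independent standard Gaussian vectors, independent of $y$ and of a matrix $H$ with $\|H\|\prec1$, then

$$y^Tx\prec\|y\|,\qquad \frac{x^THx}M-\tau(H)\prec M^{-1/2},\qquad \frac{x^THx'}M\prec M^{-1/2}.\tag{6}$$

For i.i.d. standard normal $\phi_j$ and real $\alpha_j$, the Chernoff bound gives

$$\Pr\Big\{\Big|\sum\alpha_j(\phi_j^2-1)\Big|>2\|\alpha\|_2\sqrt t+2\|\alpha\|_\infty t\Big\}\le2e^{-t}.\tag{7}$$

The singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, lie within $\sqrt n+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.

### 3.3. The local matrices

Define $g_k>0$ by $\sum_l\log(1+C_{l,k}g_k)=\gamma$, so that $g_k\ge e^{\gamma/n_k}-1$. Put

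$$\ell_{l,k}=\frac{C_{l,k}g_k}{1+C_{l,k}g_k},\quad \ell_k=\sum_l\ell_{l,k},\quad B_{k,i}=\frac{\Phi_{k,i}^{-1}}{g_k},\quad \bar B_i=\sum_kp_k\ell_kB_{k,i}.$$

Fix $k$ and write the stationary matrix as $\Phi=M^{-1}\sum_jc_jx_jx_j^T$, where $c_j$ runs over the positive weights $C_{l,k}\lambda^t$, $t\ge0$.

We bound $\Phi^{-1}$ with Gordon's comparison inequality [15]. For a standard Gaussian $m\times M$ matrix $X$ and a compact set $\mathcal E\subset\mathbb R^m$, it states that

$$\Pr\Big\{\min_{\|y\|=1}\max_{\xi\in\mathcal E}\xi^TXy<t\Big\}\le2\Pr\Big\{\max_{\xi\in\mathcal E}\big(\xi^T\phi-\|\xi\|\|\phi'\|\big)\le t\Big\},$$

where $\phi\in\mathbb R^m$ and $\phi'\in\mathbb R^M$ are independent standard Gaussian vectors.

Let $X$ contain the $m=n_k\lceil(1+1/\gamma)M/n_k\rceil$ latest regressors, and take $\mathcal E=\{\sum\xi_j^2/c_j\le1\}$. Choosing $\xi$ proportional to $\phi$ on the right shows that, typically,

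$$\lambda_{\min}(\Phi)\ge(1-o(1))\frac{(m-\sqrt{mM})^2}{M\sum_{j\le m}1/c_j}.$$

Here $m-\sqrt{mM}\ge M/(2\gamma)$ and $\sum_{j\le m}1/c_j\le(1+o(1))\Delta^2(M/\gamma)e^{(\gamma+1)/n_k}$. Thus $\|\Phi^{-1}\|\le12\Delta^2\gamma e^{\gamma/n_k}$, and the same argument applies after any one regressor is deleted. Typically, therefore,

$$\|B_{k,i}\|=O(1),\qquad\text{and}\qquad \|B_{k,i}\|\le K\gamma\ \text{ if }\gamma\ge\Delta.\tag{8}$$

Next let $G=(\Phi+\zeta I)^{-1}$ with $0\le\zeta\le1$. Let $G_j$ be the same matrix with $x_j$ deleted, and put $q_j=x_j^TG_jx_j/M$. Since $Gx_j=G_jx_j/(1+c_jq_j)$, the trace of $G(\Phi+\zeta I)=I$ gives

$$1=\zeta\tau(G)+\frac1M\sum_j\frac{c_jq_j}{1+c_jq_j}.$$

Regressors more than $M^2$ steps old contribute an exponentially small amount. For the others, $q_j=\tau(G)+O_\prec(M^{-1/2})$ by (6), because $G_j-G$ has rank one and bounded norm. Evaluating the Riemann sum, we get

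$$1=\zeta\tau(G)+\frac1\gamma\sum_l\log\big(1+C_{l,k}\tau(G)\big)+O_\prec(M^{-1/2}).$$

The right side increases in $\tau(G)$, with slope bounded below on bounded sets. Hence $\tau(G)=g(\zeta)+O_\prec(M^{-1/2})$, where $g(\zeta)$ solves the equation without the error term. We have $g(0)=g_k$ and $g'(0)=-\gamma g_k^2/\ell_k$. Taking $\zeta=0$, and then a difference quotient with $\zeta=M^{-1/4}$, we obtain, typically,

$$\tau(B_{k,i})=1+O_\prec(M^{-1/2}),\qquad\tau(B_{k,i}^2)=\gamma/\ell_k+o(1).\tag{9}$$

### 3.4. Decorrelation across nodes and time

Here we assume $\gamma\ge\gamma_0$, where $\gamma_0\ge\Delta$ is sufficiently large in terms of $\Delta$. Then $c_jg_k\ge1$ for every regressor of age at most $M/(2\Delta)$.

Fix $\beta>0$ and a set $\mathcal I$ of at least $\beta M$ such regressors. Let $\mathrm E'$ denote expectation over them alone, and let $\Psi$ be $\Phi$ with them deleted. Take $\zeta=1/\log M$ and define $\hat B_k=\mathrm E'G/g_k$.

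For a unit vector $y$, the function $y^TGy$ is Lipschitz in the regressors of $\mathcal I$, with constant $2\zeta^{-3/2}M^{-1/2}$. The same is true of $\tau(G)$. Also, $\|G-\Phi^{-1}\|=o(1)$ by (8). Gaussian concentration therefore gives, typically, for $y$ independent of $\mathcal I$,

$$y^T(B_k-\hat B_k)y=o(\|y\|^2),\qquad\tau(\hat B_k)=1+o(1).\tag{10}$$

Put $\bar g=\mathrm E'\tau(G)$. Then $\mathrm E'|q_j-\bar g|^2\le M^{-1+o(1)}$ and $\|\mathrm E'(G_j-G)\|\le\zeta^{-2}/M$ for $j\in\mathcal I$. Apply $\mathrm E'$ to the identity

$$I=G(\Psi+\zeta I)+\frac1M\sum_{j\in\mathcal I}\frac{c_jG_jx_jx_j^T}{1+c_jq_j}.$$

Replace $q_j$ by $\bar g$, bounding the error between two unit vectors by Cauchy–Schwarz. This gives

$$\big\|I-(\mathrm E'G)(\Psi+(\zeta+\alpha)I)\big\|=o(1),\qquad\alpha=\frac1M\sum_{j\in\mathcal I}\frac{c_j}{1+c_j\bar g}.$$

Typically $\bar g=g_k+o(1)$, so $\alpha g_k\ge\beta/2-o(1)$ and

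$$\|\hat B_k\|\le3/\beta.\tag{11}$$

*Two different nodes.* If $k\ne k'$, we may assume by symmetry that some $l$ lies in $S_k\setminus S_{k'}$. Take for $\mathcal I$ the regressors of node $l$ of age at most $M/(2\Delta)$. The matrix $B_{k'}$ does not depend on them. Applying (10) and (11) to its eigenvectors gives, typically,

$$0\le\tau(B_{k,i}B_{k',i})\le K.\tag{12}$$

*Sums over nodes.* Let $W_k\ge0$ be matrices with orthogonally invariant laws, where $W_k$ depends only on the streams in $S_k$. When $\|W_k\|\le L$ and $\tau(W_k)\le2$ for all $k$, we have

$$\Big\|\sum_kp_k\ell_k\big(W_k-\tau(W_k)I\big)\Big\|\le K\Big(\sqrt{L/N}+L/N\Big),\tag{13}$$

except on an event of exponentially small probability.

To prove this, split the nodes into at most $\Delta^2$ classes, within each of which the $S_k$ are disjoint. Treat one class and condition on its spectra. For a fixed unit $y$, the variables $y^T(W_k-\tau(W_k)I)y$ are independent quadratic forms in uniform unit vectors. By Jensen's inequality, their Laplace transforms increase when these vectors are replaced by $\mathcal N(0,I/M)$ vectors. So the bound (7) applies, with $\|\alpha\|_2^2$ and $\|\alpha\|_\infty$ both at most $KL/(NM)$. Taking $t=4M$ and a $1/4$-net of $9^M$ vectors proves (13).

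With $W_k=B_{k,i}$, (8) and (13) give, typically,

$$\|\bar B_i\|\le K(1+\gamma/N).\tag{14}$$

Finally, let $\beta N\ge1$ and $\beta M\le j\le M/(2\Delta)$. For $B_{k,i+j}$, take for $\mathcal I$ all its regressors after time $i$. Then (10), (11) and (13), with $W_k=\hat B_k$, give, typically,

$$\Big|\bar e_i^T\bar B_{i+j}\bar e_i-\|\bar e_i\|^2\sum_kp_k\ell_k\Big|\le\frac K{\sqrt{\beta N}}\|\bar e_i\|^2.\tag{15}$$

## 4. ANALYSIS

We first derive an energy relation and bound the effect of the rare times. We then treat small $\gamma$, large $\gamma$, and large networks.

### 4.1. Energy relation

Let $X$ have columns $x_{l,i}$, $l\in S_k$, and let $\Lambda=\mathrm{diag}\{C_{l,k}:l\in S_k\}$. Let $\rho$ collect the residuals $v_l(i)-x_{l,i}^Te_{k,i-1}$, which are $O_\prec(\sqrt{s_{i-1}})$. The matrix inversion lemma gives

$$\delta_{k,i}=\frac1M\Phi_{k,i-1}^{-1}X\Big(\lambda\Lambda^{-1}+\frac1MX^T\Phi_{k,i-1}^{-1}X\Big)^{-1}\rho.$$

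By (6) and (9),

$$\delta_{k,i}=\frac1M\sum_{l\in S_k}B_{k,i-1}x_{l,i}\Big[\ell_{l,k}\big(v_l(i)-x_{l,i}^Te_{k,i-1}\big)+O_\prec\big(\sqrt{s_{i-1}/M}\big)\Big],\tag{16}$$

where the error terms are scalars. In particular, $\|\delta_{k,i}\|\prec\sqrt{s_{i-1}/M}$.

Take a typical time as the origin and label it $0$. Let $F_{k,t}$ be $\mathcal F_t$-measurable matrices of norm at most one, and let $y_0$ be $\mathcal F_0$-measurable with $\|y_0\|^2\le s_0$. Define

$$y_t=y_{t-1}+\sum_kF_{k,t-1}\delta_{k,t},\qquad H_{l,t}=\sum_k\ell_{l,k}F_{k,t}B_{k,t}.$$

We show that, for all $j\le M$,

$$s_j=O(s_0),\qquad b_j\le\theta^jb_0+O_\prec\big(\sqrt{s_0/M}\big),\tag{17}$$

$$\|y_j\|^2=\|y_0\|^2+\frac1M\sum_{t<j}\sum_l\Big[r_t\,\tau(H_{l,t}^TH_{l,t})-2y_t^TH_{l,t}\bar e_t\Big]+o(s_0).\tag{18}$$

Stop the recursion when (8) or (9) fails, or when $s_t$ or $\|y_t\|^2$ exceeds $Ls_0$, where $L$ is a constant. Up to the stopping time, the bound on $b_j$ follows from (5).

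In (16), drop the error terms and replace $e_{k,t}$ by $\bar e_t$. By (6), this changes $2y_t^T(y_{t+1}-y_t)+\|y_{t+1}-y_t\|^2$ by $O_\prec((\theta^t+M^{-1/2})s_0/M)$. These changes sum to $o(s_0)$. What remains is

$$2y_t^TY+\|Y\|^2,\qquad Y=\frac1M\sum_lH_{l,t}x_{l,t+1}\big[v_l(t+1)-x_{l,t+1}^T\bar e_t\big].$$

Its conditional mean is the $t$-th term of (18), up to $O(s_0/M^2)$. Its conditional $L^q$ norm is $O(s_0/M)$ for each $q$. By Burkholder's inequality, the accumulated fluctuation is $O_\prec(s_0/\sqrt M)$. This proves (18) up to and including the stopping time.

Now apply Gronwall's inequality, first to $y=\bar e$ and then to the given $y$. It bounds $s_j$ and $\|y_j\|^2$ by a multiple of $s_0$ that does not depend on $L$. For large $L$, the recursion is therefore typically not stopped, and (17)–(18) follow.

For $y=\bar e$ we have $F_{k,t}=p_kI$, and (18) reads

$$r_j=r_0+\frac1M\sum_{t<j}\big[\nu_tr_t-2\bar e_t^T\bar B_t\bar e_t\big]+o(s_0),\qquad\nu_t=\sum_l\tau(H_{l,t}^2).\tag{19}$$

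### 4.2. Rare times and agreement among the nodes

For fixed $M$, the preceding estimates can fail infinitely often. To limit the effect of these failures we show that

$$\log^+(s_i/s_{i-1})\quad\text{and}\quad\log^+(r_{i-1}/r_i)\quad\text{are tame.}\tag{20}$$

The matrix $\Phi_{k,i}$ dominates a constant multiple of the sample covariance of the last $2M$ regressors of one stream. The inverse of that Wishart matrix has expected trace $O(M)$, so $\log^+\|\Phi_{k,i}^{-1}\|$ is tame. The ratio $s_i/s_{i-1}$ is bounded by a polynomial in these norms, the $\|x_{l,i}\|$ and the standardized noise samples. This proves the first claim.

For the second claim we may assume $\bar e_{i-1}\ne0$. Write $\mathrm{col}\{x_{l,i}\}$ as its length $t$ times a unit vector. Condition on that unit vector, the noise and the past. Put

$$\mathcal D(t)=\prod_k\frac{\det\Phi_{k,i}}{\det(\lambda\Phi_{k,i-1})},\qquad f(t)=\mathcal D(t)\frac{\bar e_{i-1}^T\bar e_i}{\|\bar e_{i-1}\|^2}.$$

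By Cramer's rule, $f$ is a polynomial of degree $O(M)$ with $f(0)=1$. Hence $f(t)=\prod_m(1-t/t_m)$ for some complex numbers $t_m$.

The length $t$ has a chi distribution, and the density of $\log t$ is $O(\sqrt M)$. So $\Pr\{|1-t/t_m|\le\epsilon\}=O(\epsilon\sqrt M)$, uniformly in $t_m$. Thus $\log^+(1/|f|)$ has conditional fourth moment $M^{O(1)}$, and it is tame by the martingale strong law. The sequence $\log\mathcal D$ is tame by the Wishart bound above. Since $\|\bar e_i\|/\|\bar e_{i-1}\|\ge|f|/\mathcal D$, (20) follows. The same argument shows that $r_i>0$ for all $i$ almost surely.

Now let $\gamma\ge\gamma_0$. The increment $\bar e_i-\bar e_{i-1}$ lies in the span of the vectors $B_{k,i-1}x_{l,i}/\sqrt M$, $l\in S_k$. By (6), their Gram matrix is typically within $o(1)$ of a block diagonal matrix, with one block $[\tau(B_kB_{k'})]$ for each $l$. Each block has size at most $\Delta$. By (9) and (12), its diagonal entries are at least $\gamma/\Delta-o(1)$ and its other entries are at most $K$. For $\gamma_0$ large enough, the Gram matrix is therefore at least $I$.

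Each spanning vector has inner product $O_\prec(\|\bar e_{i-1}\|/\sqrt M)$ with $\bar e_{i-1}$. So the projection of $\bar e_{i-1}$ on the span is negligible, and typically $r_i\ge(1-o(1))r_{i-1}$, however large $b_{i-1}$ may be. Together with (5) and (16), this gives

$$\frac{b_i}{\sqrt{r_i}}\le(\theta+o(1))\frac{b_{i-1}}{\sqrt{r_{i-1}}}+M^{-1/3}.$$

Let $V_i=\log^+(M^{1/4}b_i/\sqrt{r_i})$. It is within $O(\log M)$ of $\frac12\log(s_i/r_i)$, so its upward increments are tame by (20). Rule (R2) now yields

$$s_i=(1+o(1))\,r_i\quad\text{typically, if }\gamma\ge\gamma_0.\tag{21}$$

### 4.3. Stability for small $\gamma$

For a unit vector $y$, the quantity $\gamma y^T\Phi_ky$ is a weighted sum of squared standard normals. The weights are at most $\gamma/M$ and sum to $1+o(1)$. By (7) and a net, there is an absolute constant $\gamma_-\in(0,1/16]$ such that, for $\gamma\le\gamma_-$, typically $\frac\gamma2I\le\Phi_k^{-1}\le2\gamma I$.

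Then $g_k\le1$ by (9), and the matrices in (19) satisfy

$$\tfrac\gamma4(Cp)_lI\le H_{l,t}\le2\gamma(Cp)_lI.$$

Since $\sum_l(Cp)_l=1$, the bracket in (19) is at most $-\gamma r_t/4+\gamma\sigma^2/2$, and its absolute value is at most $5\gamma r_t$. The latter bound gives $r_t\ge r_0/2-o(s_0)$ for $t\le M$. Using (17), we obtain, typically,

$$s_M\le\big(1-\gamma/8+o(1)\big)s_0+\gamma\sigma^2/2.\tag{22}$$

If $\sigma=0$, rule (R1) applied to $\log s$ shows that $J_i\to0$ exponentially. If $\sigma>0$, apply (R2) to $\log^+(s/(5\sigma^2))$ on each residue class modulo $M$. With (17), it shows that typically $J_{k,i}\le5\sigma^2$ for all $k$.

### 4.4. Divergence for large $\gamma$

We choose constants $0<\epsilon<h<1/2$ that depend only on the network, and afterwards take $\gamma\ge\gamma_0$ large. Take a typical time as the origin, and put

$$n=\lfloor hM\rfloor,\qquad m_k=\lfloor(1-\epsilon)M/n_k\rfloor.$$

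For $0\le j\le n$, let $T_{k,j}$ be the orthogonal projector onto

$$\mathrm{span}\{x_{l,t}:l\in S_k,\ n-m_k<t\le j\}.$$

Its complement $T_{k,j}^\perp=I-T_{k,j}$ has rank $\epsilon M+n_k(n-j)+O(1)$. Let $E_k$ be the range of $T_{k,0}^\perp$, whose dimension is at most $3\Delta hM$.

*Step 1: the spaces $E_k$ are almost orthogonal.* For $k\ne k'$, assume by symmetry that $l\in S_k\setminus S_{k'}$. Condition on all streams except $l$. Then $E_{k'}$ is fixed, while $E_k$ is a uniformly random subspace of a fixed space $U$. For small $h$, we have $\dim U\ge m_k-n\ge M/(2\Delta)$.

Represent $E_k$ as the range of a matrix $Z$ with $\dim E_k$ independent standard Gaussian columns in $U$. The singular value bounds give

$$\|T_{k',0}^\perp T_{k,0}^\perp\|\le\|T_{k',0}^\perp Z\|/\sigma_{\min}(Z)\le K\sqrt h.$$

Fix $h$ so that this is at most $1/(2N)$. The map $(z_k)\mapsto\sum_kz_k$ on $\bigoplus_kE_k$ then has squared singular values in $[\frac12,\frac32]$. Hence, for $z_k\in E_k$ and any $y$,

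$$\Big\|\sum_kz_k\Big\|^2\ge\frac12\sum_k\|z_k\|^2,\qquad\sum_k\|T_{k,0}y\|^2\ge\Big(N-\frac32\Big)\|y\|^2\ge\frac12\|y\|^2.\tag{23}$$

The last inequality is where we need more than one node.

*Step 2: the updates are almost orthogonal to recent regressors.* At most $(1-\epsilon)M$ regressors define $T_{k,j}$, so their smallest singular value is typically at least $\epsilon\sqrt M/3$. Their weights in $\Phi_{k,j}$ are at least $\lambda^{m_k}/\Delta$. Thus

$$\Phi_{k,j}\ge\kappa T_{k,j},\qquad\kappa=\epsilon^2e^{-\gamma(1-\epsilon)/n_k}/(9\Delta).$$

This implies $\|T_{k,j}\Phi_{k,j}^{-1}T_{k,j}\|\le1/\kappa$. By (8),

$$\|T_{k,j}B_{k,j}\|^2\le\frac{\|B_{k,j}\|}{\kappa g_k}\le K\gamma\epsilon^{-2}e^{-\epsilon\gamma/\Delta}\triangleq\omega^2.\tag{24}$$

For fixed $\epsilon$, we have $\omega\to0$ as $\gamma\to\infty$.

Apply (18) with $y_0=0$ and $F_{k,t}=p_kT_{k,t}$. Here $\sum_l\|H_{l,t}\|\le\Delta\omega$, so the sum over $l$ in (18) is at most $\|y_t\|^2+2\Delta^2\omega^2r_t$. Gronwall's inequality gives

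$$\|y_n\|^2\le K\omega^2\,\frac1M\sum_{t<n}r_t+o(s_0).\tag{25}$$

*Step 3: each node accumulates energy in its own space.* Write $\bar e_0=e^\circ+\sum_kz_{k,0}$, where $z_{k,0}\in E_k$ and $e^\circ$ is orthogonal to every $E_k$. Define

$$z_{k,j}=z_{k,j-1}+p_kT_{k,j-1}^\perp\delta_{k,j}\in E_k.$$

Then $\bar e_n-y_n=e^\circ+\sum_kz_{k,n}$, so (23) gives

$$\sum_k\|z_{k,n}\|^2\le4r_n+4\|y_n\|^2.\tag{26}$$

Fix $k$ and one $l\in S_k$. For $1\le j\le n$, let $\tilde x_j=T_{k,j-1}^\perp x_{l,j}$. These vectors are mutually orthogonal, and typically $\|\tilde x_j\|^2\le K(\epsilon M+n-j)$.

Since $\tilde x_j$ lies in the range of $T_{k,j}$, it is orthogonal to every increment of $z_k$ after time $j$. Therefore $\tilde x_j^Tz_{k,n}=\tilde x_j^Tz_{k,j}$. By (6) and (16),

$$\tilde x_j^Tz_{k,n}=x_{l,j}^T\big(T_{k,j-1}^\perp z_{k,j-1}-\alpha_je_{k,j-1}\big)+\alpha_jv_l(j)+O_\prec\big(\sqrt{s_0/M}\big),\tag{27}$$

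where $\alpha_j=p_k\ell_{l,k}\tau(T_{k,j-1}^\perp B_{k,j-1})$. By (9) and (24), $\alpha_j\ge p_k/2$ when $\gamma$ is large.

Given $\mathcal F_{j-1}$, the main term of (27) is a centered Gaussian. Because $T_{k,0}T_{k,j-1}^\perp=0$, its variance is at least

$$\Gamma_{k,j-1}=\frac{p_k^2}4\big(\|T_{k,0}e_{k,j-1}\|^2+\sigma^2\big).$$

Hence $(\tilde x_j^Tz_{k,n})^2\ge\frac12\Gamma_{k,j-1}\phi_j^2-o(s_0)$, where $\phi_j$ is standard normal and independent of $\mathcal F_{j-1}$. Bessel's inequality gives

$$\|z_{k,n}\|^2\ge\frac1K\sum_{j=1}^n\frac{\Gamma_{k,j-1}\phi_j^2}{\epsilon M+n-j}-o(s_0).$$

The coefficients of $\phi_j^2$ are predictable and of size $O(s_0/M)$. The stopped martingale estimate of Section 4.1 therefore lets us replace $\phi_j^2$ by one, at cost $o(s_0)$. By (17), we may replace $e_{k,j-1}$ by $\bar e_{j-1}$ at the same cost. Summing over $k$ and using (23), we obtain

$$\sum_k\|z_{k,n}\|^2\ge c\sum_{t<n}\frac{r_t}{\epsilon M+n-t}-o(s_0),\qquad c=\frac{\min_kp_k^2}K.\tag{28}$$

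The constant $c$ depends on neither $\epsilon$ nor $\gamma$.

*Step 4: growth.* Fix $\epsilon=he^{-24/c}$. The sum on the right of (28) is at least $M^{-1}\sum_{t<n}r_t$. By (17), (19) and (21), $r_t\ge s_0/2$ on an initial interval of length proportional to $M$. So the terms $o(s_0)$ are negligible compared with this sum.

Take $\gamma$ so large that $K\omega^2\le c/16$ in (25). Then (25), (26) and (28) give, typically,

$$\boxed{r_n\ge\frac c8\sum_{t<n}\frac{r_t}{\epsilon M+n-t}}\tag{29}$$

The coefficients on the right sum to $\frac c8\log(1+h/\epsilon)+o(1)$, which exceeds two. So $r_i$ is typically at least twice the minimum of its $n$ preceding values.

Divide time into blocks of length $n$, and let $e^{-V_j}$ be the minimum of $r$ on block $j$. If every time in block $j+1$ is typical, induction through that block gives $V_{j+1}\le V_j-\log2$. In all cases, $V_{j+1}-V_j$ is at most the sum of $\log^+(r_{i-1}/r_i)$ over that block, which is tame by (20). Rule (R1) gives

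$$\liminf_{i\to\infty}\frac Mi\log r_i\ge\frac{\log2}h-o(1)>1.$$

Sections 4.3 and 4.4 establish the following result.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\lambda=e^{-\gamma/M}$ with $\gamma>0$. There are an absolute constant $\gamma_->0$ and a finite $\gamma_+(A,C)$ such that the following hold almost surely for all $M\ge M_0(A,C,\gamma)$.*

*(a) Let $\gamma\le\gamma_-$. If $\sigma=0$, then $J_i\to0$ exponentially. If $\sigma>0$, then $\max_kJ_{k,i}\le5\sigma^2$ outside a set of times of upper density at most $1/M$.*

*(b) Let $\gamma\ge\gamma_+$. Then diffusion RLS diverges exponentially:*

$$\liminf_{i\to\infty}\frac1i\log J_i\ge\frac1M.$$

### 4.5. The threshold in large networks

Now fix $\Delta$ and $\mu\ne1$, and set $\gamma=2a\mu/\|p\|^2$. In this subsection $K$ may also depend on $\mu$. By (3),

$$2\mu N/\Delta\le\gamma\le2\Delta\mu N.$$

For large $N$ we therefore have $\gamma\ge\gamma_0$, and (14) gives $\|\bar B_t\|\le K$. Moreover, $\ell_{l,k}\to1$ uniformly over $l\in S_k$ as $N\to\infty$.

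Expand $\nu_t$ in (19). By (9), the terms with $k=k'$ sum to

$$\sum_kp_k^2\frac\gamma{\ell_k}\sum_l\ell_{l,k}^2+o(1).$$

There are at most $N\Delta^2$ other terms, each at most $K/N^2$ by (3) and (12). Consequently, for large $M$ and typical $t$,

$$|\nu_t-2a\mu|+\Big|\sum_kp_k\ell_k-a\Big|\le\epsilon_N,\tag{30}$$

where $\epsilon_N\to0$ depends only on $N$, $\Delta$ and $\mu$.

Let $0<h\le1/(2\Delta)$ and $n=\lfloor hM\rfloor$, and take a typical time as the origin. Apply (19), and also (18) with $y_t=\bar e_t-\bar e_0$. In view of (21), they give

$$|r_t-r_0|\le Khr_0,\qquad\|\bar e_t-\bar e_0\|^2\le Khr_0\qquad(t\le n).\tag{31}$$

We may thus replace $r_t$ and $\bar e_t$ by $r_0$ and $\bar e_0$ in the sum in (19), at total cost $Kh^{3/2}r_0$. The terms with $t<h^2M$ contribute at most $Kh^2r_0$. To the remaining terms we apply (30) and (15) with $\beta=h^2$. Since $\|\bar e_0\|^2=r_0-\sigma^2$, the result is

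$$\Big|r_n-r_0-2ah\big[(\mu-1)r_0+\sigma^2\big]\Big|\le Kh\Big(\sqrt h+\frac1{h\sqrt N}+\epsilon_N\Big)r_0.\tag{32}$$

Given $\eta'>0$, choose $h$ small and then $N$ large, so that the right side is at most $\eta'hr_0$.

*Growth and decay.* For small $h$, (32) gives $\log(r_n/r_0)\ge h[2a(\mu-1)-2\eta']$. Rule (R1) applied to $-\log r$ yields

$$\liminf_{i\to\infty}\frac Mi\log r_i\ge2a(\mu-1)-3\eta'.$$

Times between multiples of $n$ are covered by (20).

If $\mu>1$ and $\eta'$ is small, it follows that $\sigma^2/r_i\to0$. In that case, and also when $\sigma=0$, (21) and (32) give typically $\log(s_n/s_0)\le h[2a(\mu-1)+2\eta']$. Rule (R1) applied to $\log s$ gives the matching upper bound $2a(\mu-1)+3\eta'$. Both bounds pass to $J_i$.

*Steady state.* Let $\mu<1$ and $\sigma>0$, and put $r_*=\sigma^2/(1-\mu)$. By (32), the ratio $r_n/r_0$ is within $\eta'h$ of

$$1+2ah(1-\mu)(r_*/r_0-1).$$

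Fix a small $\epsilon>0$, and take $\eta'$ and $h$ small in terms of it. On a typical block, $r$ decreases by a fixed factor if $r_0\ge(1+\epsilon)r_*$, and increases by a fixed factor if $r_0\le(1-\epsilon)r_*$. By (31), its relative change on such a block is at most $Kh$. Using (20) and (21), we can therefore apply (R2) to both

$$\log^+\frac s{(1+2\epsilon)r_*}\qquad\text{and}\qquad\log^+\frac{(1-2\epsilon)r_*}r$$

on each residue class modulo $n$. So typically $|r_i-r_*|\le2\epsilon r_*$. Finally, (21) gives $J_{k,i}=r_i-\sigma^2+o(r_i)$.

We have proved the following result.

**Theorem 2** *Fix $\Delta\ge1$, $\eta>0$, and $\mu>0$ with $\mu\ne1$. There is $N_0(\Delta,\mu,\eta)$ with the following property. Let Assumptions 1 and 2 and the bounds (3) hold with $N\ge N_0$, and let $\gamma$ and $\lambda$ be determined by (4). Then the following hold almost surely for all $M\ge M_0(A,C,\Delta,\mu,\eta)$.*

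*(a) If $\mu>1$ or $\sigma=0$, every limit point of $(M/i)\log J_i$ lies within $\eta$ of*

$$\boxed{2a(\mu-1)}$$

*(b) If $\mu<1$ and $\sigma>0$, then outside a set of times of upper density at most $1/M$, the error $J_{k,i}$ of every node lies within $\eta\sigma^2$ of*

$$\boxed{\sigma^2\frac\mu{1-\mu}}$$

## 5. EXAMPLES

*Two nodes.* Let $C=I$ and $A=\frac12\mathbb 1\mathbb 1^T$, so that two RLS filters average their estimates after every sample. By Theorem 1 they diverge when $\gamma$, and then $M$, are large. With $A=I$, each node instead computes its exact exponentially weighted least-squares estimate, whose error converges in distribution for every $M$ and $0<\lambda<1$. The divergence is therefore caused by the spatial update.

*Exchange of estimates only.* For $R_u=I$ and $M\to\infty$, the mean-square deviation predicted by Equation (15) of [1] tends to $\sigma^2\gamma\|Cp\|^2/2$. When $C=I$, this equals $\sigma^2\mu$. Theorem 2 shows that in a large network the typical error is larger by the factor $1/(1-\mu)$. The algorithm diverges once the predicted error exceeds the noise variance by a fixed factor. If $A$ is also doubly stochastic, the asymptotic threshold is

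$$M(1-\lambda)=2N,$$

whatever the topology.

*Exchange of data.* Let $A=C$ be Metropolis matrices on a large connected graph of bounded degree with distinct closed neighborhoods. Then $a$ is the mean neighborhood size, and the threshold is $M(1-\lambda)=2aN$. On a ring it is $6N$.

*Speed of adaptation.* The averaged model predicts that the noise-free squared error decays as $\lambda^{2i}=e^{-2\gamma i/M}$. For fixed $\mu<1$, Theorem 2 gives approximately $e^{-2a(1-\mu)i/M}$. Since $\gamma$ is of order $N$, the true rate is smaller by a factor of order $N$. In this regime, lowering $\lambda$ slows the network down.

## 6. CONCLUSIONS

For long filters and i.i.d. Gaussian data, diffusion RLS has a stability limit that the averaged model does not show. Every network satisfying Assumption 2 diverges when $M(1-\lambda)$ is held at a large enough value and $M$ is large. In large networks satisfying (3), the load $\mu$ determines the threshold and the steady-state error, and together with $a$ it determines the convergence rate.

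The results describe sample paths and make no claim about moments. They take $M$ large after the network and $\gamma$ are fixed, and $M_0$ is not explicit. The exact threshold of a fixed small network and the case of regressors with shift structure remain open.
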